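# On the Restoration Complexity of Smooth Nonconvex Optimization with Unreliable Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how often a method for smooth nonconvex minimization must return to exact (full-sample) evaluations. Its other gradient and function estimates are accurate with probabilities $0<\pi_1\le\pi_2$ and are arbitrary otherwise. A *restoration* evaluates the function and its gradient exactly at up to $B$ points. Let $K=\lfloor1/\pi_2\rfloor$ and $\rho=L\Delta/\epsilon^2$, where $L$ and $\Delta$ are known bounds on the gradient's Lipschitz constant and the initial optimality gap. For large $\rho$ and every budget of $Q\ge\max\{\rho^2,B\}$ estimates, we determine the least number of restorations that suffices, in all dimensions, to return an $\epsilon$-stationary point with probability $2/3$. It is $0$ for $K=1$ and $1$ for $K=2$. For $K\ge3$ it is
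$$1+\frac1{\log(2B)}\left(\rho^{\,1-2^{2-K}}+\frac{\rho}{(\log Q)^{1/(2^{K-2}-1)}}\right),$$
up to factors depending only on $\pi_1,\pi_2$. The upper bound is attained by a method that takes trust-region steps and defers their verification. The lower bound holds for all randomized methods.

**Keywords:** inexact restoration; random models; trust-region methods; oracle complexity

**MSC:** 65K05; 90C26; 90C15; 90C60

## 1. Introduction

Many learning tasks lead to the problem
$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^N\phi_i(x),\tag{1}$$
in which an exact evaluation requires a pass over a large data set. Adaptive stochastic methods therefore work with cheaper estimates. Their analysis commonly assumes that each estimate is accurate with some probability, conditionally on the past, and places no restriction on the inaccurate ones [1–3].

Inexact restoration [4] provides a second source of reliability. It treats the exactness of the evaluation as a constraint, which may be violated and is gradually restored [5]. The SIRTR method [6] combines the two ideas by using random models while driving the sample size towards $N$. Bellavia, Morini and Rebegoldi [7] proved its almost sure convergence when iterations are accurate with probability above $1/2$. They also observed that this requirement can be too demanding in practice.

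This raises the question of how the two sources of reliability can be exchanged. If the estimates are rarely accurate, how many full-sample evaluations do they still save?

In this paper, we answer the question up to constant factors whenever function estimates are at least as reliable as gradient estimates. With exact evaluations alone, the optimal number is of order $\rho=L\Delta/\epsilon^2$ [8]. Table 1 shows our result when each restoration evaluates one point. Theorem 3 covers all intermediate budgets, as well as restorations that evaluate many points in one pass.

**Table 1.** Optimal number of exact evaluations for $0<\pi_1\le\pi_2$, large $\rho$ and unrestricted dimension. The last three rows hold up to constant factors.

| Probability $\pi_2$ | $\rho^b$ estimates, $b\ge2$ fixed | Unlimited estimates |
|---|---|---|
| $(1/2,1]$ | $0$ | $0$ |
| $(1/3,1/2]$ | $1$ | $1$ |
| $(1/4,1/3]$ | $\rho/\log\rho$ | $\rho^{1/2}$ |
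| $(1/5,1/4]$ | $\rho/(\log\rho)^{1/3}$ | $\rho^{3/4}$ |
| $(1/6,1/5]$ | $\rho/(\log\rho)^{1/7}$ | $\rho^{7/8}$ |

The closest results on random models allow rarely accurate gradients but need reliable function values. These are exact at every iteration in [9] and have errors with bounded moments in [10]. Combining much untrusted information with a little trusted information is the idea of the semi-verified model of Charikar, Steinhardt and Valiant [11], where the untrusted objects are fixed data points. In [12], a list of candidate solutions is computed under noise whose law does not depend on the query point. Here the errors may depend on the point and on the whole history. None of these works bounds the trade-off considered here.

We borrow several tools. Our aggregation of estimates is a list version of the robust selection rule in [13]. Hard functions with a hidden valley go back to [14], the smoothing is the sup-convolution of [15], and the gated chain adapts an idea of [8].

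Section 2 presents the model and the method, and Section 3 bounds the cost of the method. Section 4 proves the matching lower bounds. Section 5 gives conclusions and open cases.

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean norm, $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, and $a_+=\max\{a,0\}$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The pair $(f(x),\nabla f(x))$ is the *jet* of $f$ at $x$. The positive constants $c,C$ may change from line to line. They depend only on $\pi_1,\pi_2$, as does the meaning of "$\rho$ is large".

## 2. The Deferred Restoration Method

We access $f$ only through estimates and exact evaluations, so the form (1) is not required.

**Assumption 1.** *The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz continuous, $f\ge f_{low}$ on $\mathbb R^n$, and $f(0)\le f_{up}$.*

An *inexact call* submits a point $x$ and a radius $\delta>0$, and receives estimates $\tilde f$ and $\tilde g$. We use accuracy requirements of the kind found in [2].

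**Assumption 2.** *There are $\nu>0$ and $\pi_1,\pi_2\in(0,1]$ such that every inexact call satisfies*
$$\mathbb P\big(\|\tilde g-\nabla f(x)\|\le\nu\delta\mid\mathcal F\big)\ge\pi_1,\qquad \mathbb P\big(|\tilde f-f(x)|\le\nu\delta^2\mid\mathcal F\big)\ge\pi_2,$$
*where $\mathcal F$ is generated by the past and by $(x,\delta)$.*

A *restoration* submits at most $B\ge1$ points at once and receives their exact jets. We set
$$\rho=\frac{L(f_{up}-f_{low})}{\epsilon^2},\qquad K=\Big\lfloor\frac1{\pi_2}\Big\rfloor,\qquad K_g=\Big\lfloor\frac1{\pi_1}\Big\rfloor,\qquad\alpha=\alpha_K=1-2^{2-K}.$$

Consider randomized methods that know $\epsilon$ and the constants in Assumptions 1 and 2, and that make at most $Q$ inexact calls. The *restoration complexity* $R(Q,B)$ is the least number of restorations with which such a method returns an $\epsilon$-stationary point with probability at least $2/3$. This guarantee must hold for every $n$ and for all functions and estimates satisfying the assumptions. For $K\ge3$, define
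$$\Phi(Q,B)=1+\frac{\rho^\alpha+\rho(\log Q)^{1-1/\alpha}}{\log(2B)},\qquad\Phi_\infty(B)=1+\frac{\rho^\alpha}{\log(2B)}.$$
Note that $1/\alpha-1=1/(2^{K-2}-1)$.

**Scaling.** In Sections 2 and 3, we replace $f(x)$ by $f(\bar\delta x)/(L\bar\delta^2)$, where $\bar\delta=\epsilon/(19L)$. Then $L=1$, $\epsilon=19$ and $f_{up}-f_{low}=361\rho$. In the original units, all calls use the radius $\bar\delta\min\{1,L/(5\nu)\}$. After scaling, accurate function estimates have error at most $1$, and accurate gradient estimates have error at most $1/5$.

**Probes.** A *probe* at $x$ makes $m$ inexact calls at $x$, where $m_1=(m+1)/(K_g+1)$ and $m_2=(m+1)/(K+1)$ are integers. It returns two lists.

- The list $\mathcal V(x)$ contains the function estimates of ranks $m_2,2m_2,\dots,Km_2$ in increasing order.
- Call a gradient estimate *dense* if at least $m_1$ of the $m$ estimates lie within $2/5$ of it. The list $\mathcal G(x)$ is a maximal set of dense estimates at mutual distances greater than $4/5$. If there are no dense estimates, we set $\mathcal G(x)=\{0\}$.

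The probe is *correct* if an entry of $\mathcal V(x)$ is within $1$ of $f(x)$ and an entry of $\mathcal G(x)$ is within $1$ of $\nabla f(x)$.

**Plans.** A *plan* is a finite rooted tree. Each internal node carries a probed point $y$ and has one child for each $g\in\mathcal G(y)$. Each leaf carries a point and is either *active* or *stopped*.

To *execute* a plan, we start at its root. At each internal node we evaluate $\nabla f(y)$ exactly and move to the child whose $g$ is nearest to it. The plan *achieves level $v$* if execution ends at an active leaf $z$ with $f(z)\le v$, or at a stopped leaf $z$ with $\|\nabla f(z)\|\le19$.

Our steps are
$$p(g,a)=-a\,g/\|g\|^2.$$
This is the minimizer of the linear model on the trust region of radius $a/\|g\|$. To *split* a leaf $y$ with parameter $a\le9$, we probe $y$ and create one child for each $g\in\mathcal G(y)$. The child is the active leaf $y+p(g,a)$ if $\|g\|\ge18$, and the stopped leaf $y$ otherwise.

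---

**Algorithm 1** Deferred Restoration

Given $K\ge2$ and $\Gamma\ge1$, set $x_0=0$ and $v_0=f_{up}$. For $k=0,\dots,\lfloor361\rho/\Gamma\rfloor$:

1. **Optimality phase.** Build $\mathrm{Plan}_K(x_k,v_k,\Gamma)$ using probes only.
2. **Restoration phase.** Execute the plan, and let $x_{k+1}$ be the point at the leaf reached.
3. **Update.** If this leaf is stopped, exit the loop. Otherwise, set $v_{k+1}=v_k-\Gamma$.

Return the last iterate.

---

**Algorithm 2** $\mathrm{Plan}_2(x,v,\Gamma)$

Start from the single leaf $x$ and split it with parameter $9$. Perform Steps 1–3 exactly $\lceil\Gamma\rceil$ times, and return the plan.

1. **Acceptance test.** For each active leaf $y$, probe $y$ and all trial points $y+p(g,4)$ with $g\in\mathcal G(y)$ and $\|g\|\ge18$. Among the trial points with $\min\mathcal V\le v-2$, accept one with the longest $g$, and let it replace $y$ at this leaf. If there is none, mark the leaf as stopped.
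2. **Restart.** If a point $z$ just accepted has $\max\mathcal V(z)\le v+6$, discard the plan. Start from the single leaf $z$ and split it with parameter $9$.
3. **Update.** Set $v=v-1$.

---

**Algorithm 3** $\mathrm{Plan}_K(x,v,\Gamma)$ for $K\ge3$

Set $A=3\cdot6^{K-3}$, $b=x$ and $U=v$.

1. **Start of an epoch.** Let the plan be the single active leaf $b$, and set $G=0$.
2. **Termination.** If $U-G\le v-\Gamma$, return the plan.
3. **Short round.** If $G<25A^2$, split every active leaf with parameter $2$, set $G=G+1$, and go to Step 2.
4. **Long round.** Set $a=\sqrt G/(5A)$. Probe every active leaf $y$ and create its child for each $g\in\mathcal G(y)$ as follows.
   - If $\|g\|\ge4a$, the child is the active leaf $y+p(g,2a)$.
   - Otherwise, the child is the root of $\mathrm{Plan}_{K-1}(y,U-G,a)$, whose probes are handled by Step 5.

   When all these leaves have been treated, set $G=G+a$ and go to Step 2.
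5. **Filter.** When $\mathrm{Plan}_{K-1}$ requests a probe at $z$, probe $z$.
   - If $\max\mathcal V(z)\le U-G/2-1$, abandon the round, set $b=z$ and $U=U-G/2$, and go to Step 1.
   - Otherwise, delete one largest entry of $\mathcal V(z)$ and pass the two lists to $\mathrm{Plan}_{K-1}$.

---

The filter uses the largest listed value in one of two ways. If it is low, it certifies progress without a restoration. If it is high, smoothness excludes it near the leaf that execution will reach, so the list can be shortened there. Since execution is deferred, no restoration is spent on a plan that is later discarded.

## 3. Complexity Analysis

### 3.1. Preliminary Results

**Lemma 1.** *We always have $|\mathcal G(x)|\le K_g$. Under Assumption 2, a probe is correct with conditional probability at least $1-2e^{-2m\zeta^2}$, where*
$$\zeta=\min\Big\{\pi_1-\frac1{K_g+1},\ \pi_2-\frac1{K+1}\Big\}>0.$$

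**Proof.** The balls of radius $2/5$ about the selected dense estimates are disjoint, and each contains at least $m_1$ estimates. Hence $|\mathcal G(x)|\le K_g$.

By the Azuma–Hoeffding inequality, with the stated probability there are at least $m_1$ accurate gradient estimates and at least $m_2$ accurate function estimates. The accurate function estimates have consecutive ranks, so one of their ranks is a multiple of $m_2$. Every accurate gradient estimate is dense, so it lies within $4/5$ of an entry of $\mathcal G(x)$. □

**Lemma 2.** *Let $\nabla f$ be $1$-Lipschitz continuous, and let $\|g\|\ge2a>0$.*

*(i) If $\|g-\nabla f(y)\|\le1$, then $f(y+p(g,a))\le f(y)-a+1$.*

*(ii) If $\|\nabla f(y)\|\le\|g\|+1$, then $f(y+p(g,a))\le f(y)+a+1$.*

**Proof.** The step $p$ has norm at most $1/2$. We have $\nabla f(y)^Tp\le-a+1/2$ in case (i), and $\nabla f(y)^Tp\le a+1/2$ in case (ii). The Taylor remainder is at most $1/8$. □

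The next lemma is proved by induction on $K$. In it, a probe may be any source of $K$ numbers and between $1$ and $K_g$ vectors.

**Lemma 3.** *Let $\nabla f$ be $1$-Lipschitz continuous, $K\ge2$ and $\Gamma\ge1$. There is a constant $C_K$, depending only on $K$ and $K_g$, such that $\mathrm{Plan}_K(x,v,\Gamma)$ has the following properties.*

*(i) All probed points and leaves lie within $3\cdot6^{K-2}\Gamma$ of $x$.*

*(ii) The returned plan has height at most $C_K\Gamma^{\alpha_K}$, and height $1$ if $K=2$. At most $\Gamma\exp(C_K\Gamma^{\alpha_K})$ probes are made.*

*(iii) If $f(x)\le v$ and all probes are correct, the returned plan achieves level $v-\Gamma$.*

*Properties (i) and (ii) hold whatever the probes return.*

**Proof.** *The case $K=2$.* Every step has length at most $1/2$. There is one initial step, and each iteration adds at most two consecutive steps, which gives (i). The plan always has height $1$, and an iteration makes at most $K_g(K_g+1)+1$ probes, which gives (ii).

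For (iii), we show that the plan achieves the current level $v$ at the start of every iteration. This holds initially by Lemma 2(i). If a restart occurs at $z$, then $f(z)\le v+7$, so the new plan achieves level $v-1$.

Suppose that there is no restart, and let $y$ be the leaf reached by execution. If it was already stopped, there is nothing to prove. Otherwise $f(y)\le v$. Let $g^*\in\mathcal G(y)$ be within $1$ of $\nabla f(y)$. If $\|g^*\|\ge18$, its trial point has value at most $v-3$ and passes the test in Step 1.

Thus, if the leaf becomes stopped, then $\|g^*\|<18$ and $\|\nabla f(y)\|\le19$. If instead a point $z=y+p(g,4)$ is accepted, then $\|g\|\ge\|g^*\|$, and Lemma 2(ii) gives $f(z)\le v+5$. Since $\max\mathcal V(z)>v+6$, the accurate entry of $\mathcal V(z)$ is the smaller one. Hence $f(z)\le v-1$.

*The case $K\ge3$: property (i).* Every round starts with $U-G>v-\Gamma$. Therefore $G<\Gamma$ at that time, and $U>v-\Gamma$ throughout. After any round, $G\le2\Gamma$.

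In a long round we have $1\le a\le\sqrt G$, and a recursive call stays within $Aa$ of $y$ by induction. Thus, after each round, all points of the current epoch lie within $AG$ of $b$. An abandoned round stays within $A(G+a)\le2AG$ of $b$ and lowers $U$ by $G/2$. The total movement of $b$ is therefore at most $4A\Gamma$, and all points lie within $6A\Gamma$ of $x$.

*Property (ii).* Each abandoned round lowers $U$ by more than $1$, so there are at most $\Gamma+1$ epochs. A completed long round raises $\sqrt G$ by at least $1/(15A)$, so an epoch has $O(\sqrt\Gamma)$ rounds. Each round adds at most $1+C_{K-1}\Gamma^{\alpha_{K-1}/2}$ to the height.

Since $(1+\alpha_{K-1})/2=\alpha_K$, the height is always $O(\Gamma^{\alpha_K})$. The number of leaves is thus at most $\exp(O(\Gamma^{\alpha_K}))$. In a round, each leaf costs one probe and at most $K_g$ recursive calls. The bound on the probes follows, because $\alpha_K\ge1/2$ allows powers of $\Gamma$ to be absorbed in the exponential.

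*Property (iii).* Step 5 preserves the inequality $f(b)\le U$. We show that the plan achieves level $U-G$ whenever Step 2 is reached. This holds after Step 1, and short rounds preserve it by Lemma 2(i).

Consider a completed long round, and suppose that execution of the previous plan reaches the active leaf $y$. Execution next selects some $g$ within $1$ of $\nabla f(y)$. If $\|g\|\ge4a$, the function decreases by at least $2a-1\ge a$. Otherwise $\|\nabla f(y)\|\le5a$, and every point $z$ probed by the corresponding recursive call satisfies
$$f(z)\le U-G+5Aa^2+\tfrac12A^2a^2\le U-\tfrac{19}{25}G\le U-\tfrac12G-2.$$
The round was not abandoned, so each deleted entry exceeds $U-G/2-1$ and is inaccurate. All filtered probes of this call are therefore correct. By induction, the call achieves level $U-G-a$. □

### 3.2. The Upper Bound

**Theorem 1.** *Let $\pi_1,\pi_2\in(0,1]$, let $\rho$ be large, and let $Q\ge\max\{\rho^2,B\}$. Then $R(Q,B)=0$ if $K=1$, $R(Q,B)\le1$ if $K=2$, and $R(Q,B)\le C\Phi(Q,B)$ if $K\ge3$.*

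**Proof.** If a method makes at most $Z\ge2$ probes, Lemma 1 shows that some $m\le C\log Z$ makes them all correct with probability at least $2/3$. We work on this event.

For $K=1$, apply Steps 1 and 3 of Algorithm 2 to a single point $y$, starting from $y=0$ and $v=f_{up}$. The only listed value is accurate, so $f(y)\le v$ is preserved. The point is stopped within $361\rho+1$ iterations, and then $\|\nabla f(y)\|\le19$ as in Lemma 3. This takes at most $C\rho\log\rho\le Q$ calls.

For $K\ge2$, Lemma 3(iii) shows that Algorithm 1 reaches a stopped leaf, since otherwise its last iterate would have value below $f_{low}$. Its output is therefore $\epsilon$-stationary. If $K=2$, the choice $\Gamma=362\rho$ uses one restoration and at most $C\rho\log\rho$ calls.

If $K\ge3$, choose
$$\Gamma=\min\Big\{\rho,\ \Big(\frac{\log Q}{4C_K}\Big)^{1/\alpha}\Big\}\ge1.$$
There are at most $362\rho/\Gamma$ iterations. They make at most $362\rho Q^{1/4}\le362Q^{3/4}$ probes, and hence at most $Q$ calls.

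One restoration can evaluate all nodes in the top $1+\lfloor\log B/\log(K_g+1)\rfloor$ layers of the remaining subtree. Consequently,
$$R(Q,B)\le C\,\frac\rho\Gamma\Big(1+\frac{\Gamma^\alpha}{\log(2B)}\Big).$$
If $\Gamma=\rho$, this equals $C\Phi_\infty(B)$. Otherwise $\Gamma^\alpha\ge c\log(2B)$, and the bound is at most $C\rho(\log Q)^{1-1/\alpha}/\log(2B)$. □

## 4. Optimality of the Method

Fix $K\ge3$. We construct exponentially many functions that together have at most $K$ jets at each point. Each function has a valley along one branch of a binary tree. Nested terraces at $K-2$ scales make the values of the other functions coincide near this valley, which allows the tree to branch frequently.

### 4.1. Preliminary Results

**The tree.** Set $P=K-2$, $\theta=1/20$ and $\beta=10^{-4}$. For a parameter $\mu\ge16/\beta$, define
$$\lambda_i=\beta^{-4}\mu^{2^i}\quad(0\le i\le P),\qquad k_i=\Big\lfloor\frac{\beta\lambda_i}{16\lambda_{i-1}}\Big\rfloor\ge1\quad(1\le i\le P).$$
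Then $\lambda_i=\beta^4\lambda_{i-1}^2$. Let $S_0=(\lambda_0)$. For $1\le i<P$, let $S_i$ be the sequence consisting of $\lambda_i$ followed by $k_i$ copies of $S_{i-1}$.

Let $(\ell_1,\dots,\ell_J)$ consist of $k_P$ copies of $S_{P-1}$ followed by $\lambda_P$. Put $t_0=0$, $t_j=\ell_1+\dots+\ell_j$ and $T=t_J$. By induction, the sum of $S_i$ is at most $2\lambda_i$. Hence, for $1\le i\le P$,
$$\text{every run of consecutive entries smaller than }\lambda_i\text{ has sum at most }\beta\lambda_i/8.\tag{2}$$
In particular, $t_{J-1}\le T/8$ and $T\le2\lambda_P$. Also $J\ge k_1\cdots k_P\ge(\beta/32)^P\mu^{2^P-1}$. For any sufficiently large $\bar T$, choosing $\mu$ so that $2\lambda_P=\bar T$ therefore gives
$$T\le\bar T,\qquad J\ge c\,\bar T^\alpha.\tag{3}$$

There are $2^J$ unit vectors in $\mathbb R^{8J}$ at mutual distances at least $1$. Indeed, in a greedy choice among normalized sign vectors, each choice excludes at most a fraction $e^{-J}$ of them by Hoeffding's inequality.

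We work in $\mathbb R\times(\mathbb R^{8J})^J$, write points as $w=(s,y)$, and set $e_0=(1,0)$. To the binary words $\omega$ of length $j$ we assign distinct such vectors $u_\omega$ in the $j$-th block. For distinct words of equal length and $\tau,\tau'\ge0$,
$$\|\tau u_\omega-\tau'u_{\omega'}\|\ge(\tau^2-\tau\tau'+\tau'^2)^{1/2}\ge\tfrac12\max\{\tau,\tau'\}.\tag{4}$$
A word $\sigma\in\{0,1\}^J$ defines the path $\gamma(t)=(t,y(t))$, where $y(0)=0$ and $y'=\theta u_{\sigma_1\dots\sigma_j}$ on $(t_{j-1},t_j)$. We extend $y$ by constants outside $[0,T]$.

**The functions.** Let $\mathcal C(H)=\{(s,y):\|y\|\le s\le H\}$. Define $\mathcal C_t=\gamma(t)+\mathcal C(H(t))$, where
$$H(0)=\infty,\qquad H(t)=\beta(\lambda_0+t-t_{j-1})\ge8\quad\text{for }t\in(t_{j-1},t_j].$$
Since $\theta+1/\sqrt2<1$, whenever $h=t-t'>0$ and $0\le H\le H(t')-2h$ we have
$$\gamma(t)+\mathcal C(H)+\mathbb B(h/2)\subseteq\mathcal C_{t'}.\tag{5}$$

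For a word $\omega$ of length $j\in\{0,\dots,J\}$, the path is determined up to time $t_j$. Set
$$q_t(w)=s-2t+\tfrac12\operatorname{dist}(w,\mathcal C_t)^2,\qquad\varphi_\omega=\min_{0\le t\le t_j}q_t,$$
$$f_\omega(x)=\max_w\big\{\varphi_\omega(w)-\|w-x\|^2\big\}.\tag{6}$$
The map $t\mapsto q_t(w)$ is lower semicontinuous, so the minimum is attained on a compact set of *active times*. We have $\nabla q_t(w)=e_0+n_t$, where $n_t$ is $w$ minus its projection onto $\mathcal C_t$.

We use the following standard fact ([16], Theorem VI.4.4.2). For finite convex functions depending upper semicontinuously on an index in a compact set, the subdifferential of their maximum is the convex hull of the subdifferentials of the active functions.

The function $\psi(w)=\max_t\{\|w\|^2-q_t(w)\}$ is $1$-strongly convex, and $f_\omega(x)=\psi^*(2x)-\|x\|^2$, where $\psi^*$ is the convex conjugate. Hence $\nabla f_\omega$ is $2$-Lipschitz continuous and equals $2(w-x)$ at the unique maximizer $w$ in (6). This maximizer is characterized by
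$$2(w-x)\in\operatorname{conv}\{e_0+n_t:\ t\text{ active at }w\}.\tag{7}$$

Finally, we have $q_t\ge s-2t+\frac12(t-s)_+^2\ge-t-\frac12$, as well as $\mathcal C_t\subseteq\mathcal C_0$ and $0\in\mathcal C_0$. Writing $\emptyset$ for the empty word, we obtain
$$f_\omega\ge-t_j-\tfrac12,\qquad f_\emptyset-2T\le f_\omega\le f_\emptyset,\qquad f_\emptyset(0)\le\tfrac12.\tag{8}$$

In Lemmas 4 and 5, we fix $\sigma\in\{0,1\}^J$ and $x$, and let $w=(s,y)$ be the maximizer in (6) for $f_\sigma$.

**Lemma 4.** *Every active time $t>0$ satisfies $\|n_t\|\le H(t)$. If it is the largest active time, then $\|x-\gamma(t)\|\le3H(t)$.*

**Proof.** Let $t\in(t_{j-1},t_j]$, $\xi=\lambda_0+t-t_{j-1}$ and $H=H(t)=\beta\xi$. Let $i$ be the least index in $\{1,\dots,P-1\}$ with $\xi\le\beta\lambda_i/4$, and let $i=P$ if there is none. Let $t'=t_l$, where $l<j$ is the largest index such that $l=0$ or $\ell_l\ge\lambda_i$. By (2),
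$$0<h:=t-t'\le\xi+\beta\lambda_i/8.$$
If $i=P$, then $t'=0$. Otherwise $H+2h\le\beta\lambda_i\le H(t')$. Thus (5) applies in both cases.

The choice of $i$ gives $\xi\ge\beta\lambda_{i-1}/4$, so $\lambda_i\le16\beta^2\xi^2$. Since $\xi\ge\beta^{-4}$, it follows that $h\le3\beta^3\xi^2<H^2/4$. If $a=\|n_t\|$ exceeded $H\ge8$, then (5) would give
$$q_{t'}(w)-q_t(w)\le2h+\tfrac12(a-h/2)_+^2-\tfrac12a^2\le2h-\tfrac12a\min\{a,h/2\}<0.$$
This contradicts the activity of $t$. Hence $\|n_t\|\le H$ and $\|w-\gamma(t)\|\le(1+\sqrt2)H$.

For an earlier active time $t''$, the equality $q_{t''}(w)=q_t(w)$ gives $\|n_{t''}\|\le\|n_t\|$. If $t$ is the largest active time, (7) therefore yields $\|x-w\|\le(1+H)/2$. The second claim follows from $H\ge8$. □

**Lemma 5.** *If $\|\nabla f_\sigma(x)\|\le1/4$, then $f_\sigma(x)\le-T+1$.*

**Proof.** Put $r_t=t-s$ and $\eta_t=\|y-y(t)\|$. Call $t$ an *apex time* if $\eta_t\le r_t$, in which case the projection of $w$ onto $\mathcal C_t$ is $\gamma(t)$. Call $t$ *steep* if $\eta_t<r_t/2$.

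*Some active time is steep.* Let $t$ be active and not steep. Let $b_t$ be the first coordinate of $n_t$. The remaining part of $n_t$ points along $y-y(t)$, and we denote its length by $a_t$. According to the position of the projection, one of the following holds.

- If $w\in\mathcal C_t$, or the projection lies in the interior of the base, then $a_t=0$ and $b_t\ge0$.
- At the apex, $(b_t,a_t)=(-r_t,\eta_t)$ and $r_t/2\le\eta_t\le r_t$.
- On the lateral surface, $b_t=-a_t$ and $\eta_t\ge|r_t|$.
- On the rim of the base, $b_t\ge-a_t$ and $\eta_t\ge\max\{H(t),r_t\}$. Moreover, $-r_t\le2H(t)$ by Lemma 4.

In every case $b_t\ge-2a_t$, and $a_t>0$ implies $|r_t|\le2\eta_t$. Let $\hat y$ be the unit vector along $y-y(s)$, or $0$ if $y=y(s)$. When $a_t>0$, we have $\|y(s)-y(t)\|\le\theta|r_t|\le\eta_t/10$, so the cosine between $\hat y$ and $y-y(t)$ exceeds $2/3$. Therefore
$$(e_0+n_t)^T(1,3\hat y)\ge1+b_t+2a_t\ge1.$$
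If no active time were steep, (7) would give $\|\nabla f_\sigma(x)\|\ge1/\sqrt{10}>1/4$.

*A steep active time equals $T$.* We have $q_t(w)\le s-2t+\frac12\|w-\gamma(t)\|^2$ for all $t$, with equality at apex times. An active apex time thus minimizes the right-hand side over $[0,T]$. The one-sided derivatives there differ from $r_t-2$ by at most $\theta r_t$. Hence, for active apex times,
$$t<T\ \Rightarrow\ r_t\ge1.9,\qquad t>0\ \Rightarrow\ r_t\le2.11.\tag{9}$$

Suppose that $t<T$ is active and steep. If $t>0$, then (9) gives
$$q_t(w)\le-s-2r_t+\tfrac58r_t^2<-s-1.$$
A time $t'$ that is not an apex time has $\|n_{t'}\|\ge\sqrt2\,(r_{t'})_+$. It follows that $q_{t'}(w)\ge-s-2r_{t'}+(r_{t'})_+^2\ge-s-1$, so $t'$ is not active.

Thus, whether or not $t=0$, every active time $t'$ is either at least $t$ or an apex time smaller than $T$. In both cases $r_{t'}\ge1.9$. The first coordinate of $e_0+n_{t'}$ is at most $1-r_{t'}\le-0.9$, which contradicts (7) and the hypothesis.

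Consequently, $T$ is active and steep. By (9),
$$f_\sigma(x)\le q_T(w)\le-T-r_T+\tfrac58r_T^2\le-T+1.\qquad\square$$

**Lemma 6.** *Let $\sigma$ range over $\{0,1\}^J$.*

*(i) At any point, the functions $f_\sigma$ have at most $K$ distinct jets and at most three distinct gradients.*

*(ii) At any $B$ points, they have at most $KB$ distinct tuples of jets.*

*(iii) At any point $x$, at most two words satisfy $f_\sigma(x)\le-T/4$.*

**Proof.** Fix $x$. For each $\sigma$, take the largest active time $t$ at its maximizer. Let $\omega(\sigma)$ be the prefix of $\sigma$ of length $j$ if $t\in(t_{j-1},t_j]$, and the empty word if $t=0$. Let $W(x)$ be the set of all these words.

If $\omega$ is a prefix of $\sigma$ at least as long as $\omega(\sigma)$, then (7) shows that $f_\omega$ and $f_\sigma$ have the same maximizer, active times and jet at $x$. Applying this to two words with a common prefix in $W(x)$, we obtain:
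$$\omega(\sigma)\text{ determines the jet of }f_\sigma\text{ at }x\text{ and is the longest prefix of }\sigma\text{ in }W(x).\tag{10}$$
In particular, $W(x)$ cannot contain a word together with both of its children.

For a nonempty $\omega\in W(x)$ of length $j$, write its largest active time as $t=t_{j-1}+\tau$, and put $z_\omega=\gamma(t)$. We use primes for a second such word. Lemma 4 gives
$$\|x-z_\omega\|\le3\beta(\lambda_0+\tau),\qquad\|z_\omega-z_{\omega'}\|\le12\beta\max\{\lambda_0,\tau,\tau'\}.\tag{11}$$

*(a) If neither of $\omega,\omega'\in W(x)$ is a prefix of the other, they are siblings and $\tau,\tau'\le\lambda_0/20$.*

We use (4). If $j<j'$, blocks $j$ and $j'$ of $z_\omega-z_{\omega'}$ have norms at least $\theta\ell_j/2$ and $\theta\tau'$. This contradicts (11), because $\ell_j\ge\max\{\lambda_0,\tau\}$ and $12\beta<\theta/2$.

If $j=j'$, block $j$ has norm at least $\frac\theta2\max\{\tau,\tau'\}$, so (11) forces $\tau,\tau'\le\lambda_0/20$. If the parents differed, block $j-1$ would have norm at least $\theta\lambda_0$, again contradicting (11).

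*(b) If a nonempty $\omega\in W(x)$ is a proper prefix of $\omega'\in W(x)$, then $t'-t\le12\beta\ell_j$.*

Indeed, the first coordinates in (11) give $\tau'\le t'-t\le12\beta\max\{\ell_j,\tau'\}$, so the maximum is $\ell_j$. In particular, $\ell_l<\ell_j$ for $j<l<j'$.

*The number of jets.* Let $\omega^*$ be a longest word in $W(x)$, and let $j^*$ be its length. We may assume $j^*\ge1$. By (a), every other word in $W(x)$ is a proper prefix or the sibling of $\omega^*$.

By (b), the numbers $\ell_j$ strictly decrease along the nonempty proper prefixes in $W(x)$. They belong to $\{\lambda_0,\dots,\lambda_{P-1}\}$, so $|W(x)|\le P+3$. Equality would require both the sibling and a proper prefix with $\ell_j=\lambda_0$. By (b), that prefix would be the parent of $\omega^*$, which is impossible. Hence $|W(x)|\le P+2=K$.

*The number of gradients.* Let $z=\gamma(t_{j^*-1})$ on the path of $\omega^*$. Set aside $\omega^*$ and its sibling if the sibling is in $W(x)$. Otherwise, set aside $\omega^*$ and its longest proper prefix $\omega'$ in $W(x)$, if there is one. Take any remaining $\omega\in W(x)$, of length $j$, and put $h=t_{j^*-1}-t_j$.

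In the first case, $\omega$ is not the parent of $\omega^*$, so $h\ge\lambda_0$. Moreover, (a) and (11) give $\|x-z\|\le\lambda_0/10$. In the second case $h\ge\ell_{j'}$, while (b) and (11) give $\|x-z\|\le19\beta\ell_{j'}$. In both cases, $x+e_0/2\in z+\mathbb B(h/2)$.

By (b) and (2), we have $2h\le H(t_j)$, so (5) gives $x+e_0/2\in\mathcal C_{t_j}$. Now $\varphi_\omega\ge s-2t_j$ everywhere, with equality on $\mathcal C_{t_j}$. The maximizer in (6) is therefore $x+e_0/2$, and $\nabla f_\omega(x)=e_0$. Only the two words set aside can give other gradients, which proves (i).

For (ii), (10) shows that the tuple of jets is determined by the longest prefix of $\sigma$ in the union of the $B$ sets $W(x)$. This union has at most $KB$ elements.

For (iii), if $\omega(\sigma)\ne\sigma$, then (8) gives $f_\sigma(x)\ge-t_{J-1}-1/2>-T/4$. By (a), $W(x)$ contains at most two words of length $J$. □

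To obtain the dependence on $Q$, we link several copies of the construction. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,-1/2]$ and $0$ on $[-1/4,\infty)$. Given $\sigma^1,\dots,\sigma^D\in\{0,1\}^J$, put $d_i=f_{\sigma^i}-f_\emptyset$ and $\chi_i=\chi(f_{\sigma^i}/T)$. With $\chi_0\equiv1$, define
$$F(x_1,\dots,x_D)=\sum_{i=1}^D\big[f_\emptyset(x_i)+\chi_{i-1}(x_{i-1})\,d_i(x_i)\big].\tag{12}$$
We say that a point *opens* copy $i$ if $f_{\sigma^i}(x_i)\le-T/4$.

**Lemma 7.** *The gradient of $F$ is $L_0$-Lipschitz continuous for an absolute constant $L_0\ge2$, and $F(0)-\inf F\le2DT$. Every point with $\|\nabla F\|\le1/4$ opens all copies.*

**Proof.** A function $u$ that is bounded below and has $\Lambda$-Lipschitz gradient satisfies $\|\nabla u\|^2\le2\Lambda(u-\inf u)$. By (8), we have $-2T\le d_i\le0$. Since $\nabla d_i$ is $4$-Lipschitz, $\|\nabla d_i\|\le4\sqrt T$.

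Likewise, $\|\nabla f_{\sigma^i}\|^2\le8T$ wherever $f_{\sigma^i}\le0$. It follows that $\nabla\chi_i$ has norm $O(T^{-1/2})$ and Lipschitz constant $O(T^{-1})$, with absolute constants. The gradient of each product in (12) is therefore Lipschitz with an absolute constant. Each $x_i$ occurs in at most two products, which proves the first claim.

The $i$-th summand lies between $f_{\sigma^i}(x_i)$ and $f_\emptyset(x_i)$, so (8) gives the second claim.

Suppose that $\|\nabla F\|\le1/4$ and $\chi_{i-1}(x_{i-1})=1$. With $d_{D+1}=0$, we have
$$\nabla_{x_i}F=\Big(1+\frac1T\,\chi'\big(f_{\sigma^i}(x_i)/T\big)\,d_{i+1}(x_{i+1})\Big)\nabla f_{\sigma^i}(x_i).$$
The scalar factor is at least $1$. Lemma 5 gives $f_{\sigma^i}(x_i)\le-T+1$, so copy $i$ is open and $\chi_i(x_i)=1$. Induction on $i$ completes the proof. □

Set $a=16L_0\epsilon^2/L$ and $b=4L_0\epsilon/L$. The function $f_{up}+a(F(x/b)-F(0))$ satisfies Assumption 1 provided that
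$$32L_0DT\le\rho.\tag{13}$$
Its $\epsilon$-stationary points correspond to the points with $\|\nabla F\|\le1/4$. Under (13), we may therefore work directly with $F$.

### 4.2. The Lower Bound

**Theorem 2.** *Let $\pi_1,\pi_2>0$, let $\rho$ be large, and let $Q\ge\max\{\rho^2,B\}$.*

*(i) If $\pi_1,\pi_2\le1/2$, then $R(Q,B)\ge1$.*

*(ii) If $K\ge3$ and $\pi_1\le1/3$, then $R(Q,B)\ge c\,\Phi_\infty(B)$.*

*(iii) If $K\ge3$ and $\pi_1\le1/K$, then $R(Q,B)\ge c\,\Phi(Q,B)$.*

*These bounds hold even if the estimates are exact with the probabilities in Assumption 2, and the function and gradient estimates are conditionally independent.*

**Proof.** (i) Consider the two functions $f_{low}+\frac L2(x\pm2\epsilon/L)^2$ on $\mathbb R$. Let each estimate come from one of them, chosen by an independent fair coin. The answers do not depend on which function is the objective, and no point is $\epsilon$-stationary for both. Without restorations, the success probability is at most $1/2$ for one of them.

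(ii) Take $D=1$ and $\bar T=\rho/(32L_0)$, so that $F=f_\sigma$, and draw $\sigma$ uniformly. At an inexact call, return a uniform choice among the distinct values of the family at that point. Independently, return a uniform choice among its distinct gradients. By Lemma 6(i), Assumption 2 holds. These answers do not depend on $\sigma$.

Fix the random variables of the method and of the estimates. By Lemma 6(ii), a method with $R$ restorations has at most $(KB)^R$ possible outputs. By Lemmas 5 and 6(iii), each output succeeds for at most two words. Success with probability $2/3$ thus requires
$$2(KB)^R2^{-J}\ge2/3.$$
By (3), $R\log(KB)\ge c\rho^\alpha$. Together with (i), this proves (ii).

(iii) Consider a successful method with $R$ restorations. We may assume that $R\le\rho$. By (3), we can choose $\bar T=C(\log Q)^{1/\alpha}$ so that $J\ge8\log_2Q$.

If $32L_0\bar T>\rho$, then $\Phi(Q,B)\le C\Phi_\infty(B)$, and (ii) applies. Otherwise, set $D=\lfloor\rho/(32L_0\bar T)\rfloor$, so that (13) holds. Draw $\sigma^1,\dots,\sigma^D$ independently and uniformly.

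We regard the output as one further inexact call, and we process the points of each restoration in order. There are then at most $Q+RB+1\le Q^2$ queried points.

*An auxiliary run.* Let $F^{(i)}$ be (12) with the products $\chi_{l-1}d_l$ for $l>i$ deleted. Maintain a stage $i$, initially $1$. When a point arrives, increase $i$ by one if $i\le D$ and the point opens copy $i$. Then answer as follows.

- At a point of a restoration, return the jet of $F^{(i)}$.
- At an inexact call, let $\sigma^i$ vary while keeping the earlier words fixed. Choose uniformly and independently among the resulting values and gradients of $F^{(i)}$. By Lemma 6(i), there are at most $K$ of each.

At stage $D+1$, all answers are exact jets of $F$.

Call a point *early* if it opens a copy whose index exceeds the stage at its arrival. If a point is not early, then $F=F^{(i)}$ near it, where $i$ is the updated stage.

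We define the actual estimates to follow the auxiliary rule before the first early point, and to be exact from that point on. They satisfy Assumption 2, since $\pi_1,\pi_2\le1/K$. The actual and auxiliary runs coincide if the auxiliary run has no early point.

*Early points are unlikely.* Until stage $l$ is reached, the auxiliary run does not depend on $\sigma^l$. Lemma 6(iii) and a union bound show that an early point occurs with probability at most
$$2Q^2D\,2^{-J}\le1/3.$$
By Lemma 7, a successful output opens all copies. If it is not early, the final stage is $D+1$. Hence the auxiliary run reaches stage $D+1$ with probability at least $1/3$.

*Counting the runs.* Fix all randomness except the words. An auxiliary run that reaches stage $D+1$ can be reconstructed, together with all its words, from the following data.

1. For each copy, record the index of the point at which its stage is left. Record also one bit identifying its word among the at most two allowed by Lemma 6(iii).
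2. Divide each restoration into groups of points answered at the same stage. There are at most $R+D$ groups. For each group, record one of the at most $KB$ outcomes allowed by Lemma 6(ii).

The inexact answers need no record, because they depend only on words that have already been identified. Therefore
$$\tfrac13\le(2Q^2)^D(KB)^{R+D}\,2^{-JD}\le(KB)^R\,2^{-JD/2},$$
where we used $2Q^2KB\le Q^4\le2^{J/2}$. It follows that
$$R\log(KB)\ge cJD\ge c\rho(\log Q)^{1-1/\alpha}.$$
Combining this with (ii) proves (iii). □

**Theorem 3.** *Let $0<\pi_1\le\pi_2\le1$, let $\rho$ be large, and let $Q\ge\max\{\rho^2,B\}$. Then $R(Q,B)=0$ for $K=1$, $R(Q,B)=1$ for $K=2$, and*
$$c\,\Phi(Q,B)\le R(Q,B)\le C\,\Phi(Q,B)\qquad\text{for }K\ge3.$$
*Moreover, for all $\pi_1,\pi_2\in(0,1/3]$, in either order, and for large $\rho$,*
$$c\,\Phi_\infty(B)\le\inf_QR(Q,B)\le C\,\Phi_\infty(B).$$

**Proof.** Combine Theorems 1 and 2, noting that $\pi_1\le\pi_2$ implies $\pi_1\le1/K$. For the last statement, use Theorem 2(ii) and let $Q\to\infty$, since $R(Q,B)$ is nonincreasing in $Q$. □

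## 5. Conclusions

We have determined, up to constant factors, the trade-off between restorations and probabilistically accurate estimates when $\pi_1\le\pi_2$ and $Q\ge\max\{\rho^2,B\}$. If $\pi_2>1/3$, at most one exact evaluation is needed. Below this level, unlimited estimates still save a power of $\rho$, and the power halves each time $\lfloor1/\pi_2\rfloor$ increases by one. Polynomially many estimates save only a power of $\log\rho$.

The lower bounds concern unrestricted dimension and estimates that obey only Assumption 2. They do not constrain methods that exploit further properties of uniform subsampling, such as unbiasedness with bounded variance. The constants of Algorithm 3 are large, and we make no claim about its practical efficiency.

Two cases with $\pi_1>\pi_2$ are not settled here. For $\pi_2<\pi_1\le1/3$, we have determined the limit of large $Q$, but not in general the exact dependence on $Q$. For $\pi_2\le1/3<\pi_1\le1/2$, we have only the upper bound of Theorem 1 and the lower bound $R\ge1$.
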